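\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathrm{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bt}{{\boldsymbol{\theta}}}
\newcommand{\nupop}{\nu_{\mathrm{pop}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Generalization Errors of Mean-field Networks without Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

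\begin{document}
\maketitle

\begin{abstract}
The $\mathcal O(1/n)$ generalization bounds for KL-regularized mean-field networks contain a factor $\beta^2/\sigma^2$, which diverges when the noise $\sigma$ is switched off and only weight decay remains. We ask whether the rate survives this limit. The answer depends on the point towards which the weights decay. With decay towards the origin the rate is lost. With decay towards a Gaussian initialization of any scale $s>0$ it is kept, and the worst-case weak generalization error at infinite width has exact order $\min\{n^{-1/2},\beta^2/(n(\sigma^2+s))\}$. Our main result concerns the noiseless, nonconvex problem at finite width. For bounded weights, and losses including the quadratic and logistic ones, every global minimizer has weak generalization error $\mathcal O(\beta^2/(sn))$, with a constant independent of width and dimension. For the unconstrained ReLU network with quadratic loss, the weak and $L_2$ errors are both $\mathcal O(1/n)$, uniformly in the width.
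\end{abstract}

\section{Introduction}

The generalization error of a learning algorithm is the difference between its risk on fresh data and its risk on the $n$ training points. For one-hidden layer neural networks (NNs), bounds based on the size of the weights give the rate $n^{-1/2}$ at every width. Aminian, Cohen and Szpruch \cite{ACS} obtained the faster rate $1/n$ at infinite width, for the parameter distribution minimizing
\begin{equation}\label{eq:source}
\Risk(m,\nu_n)+\frac{\sigma^2}{2\beta^2}\KL(m\|\gamma^\sigma),\qquad \gamma^\sigma\propto e^{-U/\sigma^2},
\end{equation}
where $\Risk(m,\nu_n)$ is the empirical risk. Their bound on the expected generalization error \cite[Theorem 4.2]{ACS} is proportional to $\beta^2/(\sigma^2n)$.

The two parameters in \eqref{eq:source} have different roles. As $\sigma\to0$ with $\beta$ fixed, the entropy disappears but the penalty $\frac1{2\beta^2}\int U\,\dd m$ remains. For $U(\theta)=\|\theta\|^2$ the limit is ordinary training with weight decay, about which the bound says nothing. Is noise needed for the rate $1/n$, or can weight decay alone produce it?

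We show that weight decay suffices if each neuron decays towards its own random initial value, which we call its \emph{anchor}. The anchors may be arbitrarily small and the decay arbitrarily weak. In particular, the objective need not be convex in the weights, and the neurons need not stay near their anchors. Our contributions are the following.

\begin{itemize}
\item At every finite width and with no noise, we bound the expected generalization error of any global minimizer by $C\beta^2/(sn)$, where $s$ is the scale of the anchors. For bounded weights, $C$ depends on neither width nor dimension. The bound extends to any algorithm, with an extra term for its optimization error (Theorem~\ref{thm:main} and Corollary~\ref{cor:gauss}).
\item At infinite width we determine the worst-case error, up to universal constants, jointly in $n$, $\beta$, $\sigma$ and $s$ (Theorems~\ref{thm:mf} and~\ref{thm:sharp}). The divergence in $\sigma$ is real when $s=0$, and anchors replace $\sigma^2$ by $\sigma^2+s$.
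\item For the ReLU network with two unconstrained layers and quadratic loss, we prove the rate $1/n$, uniformly in the width and over bounded data distributions, for every $s>0$. It fails by a power of $n$ for $s=0$ (Theorem~\ref{thm:relu} and Proposition~\ref{prop:fail}).
\end{itemize}

\section{Preliminaries}

\paragraph{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\V_m$ for the variance under $m$. For a compactly supported probability measure $m$ on $\R^k$ and $v\in\R^k$, the tilted measure $m^v$ is the probability measure proportional to $e^{\ip v\theta}m(\dd\theta)$.

\subsection{Problem formulation}

The data $Z_j=(X_j,Y_j)$, $j\le n$, are i.i.d.\ with law $\nupop$ and empirical measure $\nu_n$. A neuron with parameter $\theta\in\Theta\subseteq\R^k$ computes $\phi(\theta,x)$, where $\phi$ is measurable and is continuous in $\theta$. For a distribution $m$ of parameters, set
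\[
f_m(x)=\int\phi(\theta,x)\,m(\dd\theta),\qquad \ell(m,z)=\ell_o(f_m(x),y),\qquad \Risk(m,\nu)=\int\ell(m,z)\,\nu(\dd z).
\]
For a network $\bt=(\theta_1,\dots,\theta_N)$ of width $N$ we use the same symbols with $m=\frac1N\sum_i\delta_{\theta_i}$.

\paragraph{Learning algorithm:} Fix $\beta>0$ and a continuous potential $U$. A neuron with anchor $\xi\in\R^k$ is penalized by
\[
U_\xi(\theta)=U(\theta)-2\ip\xi\theta .
\]
For $U=\|\cdot\|^2$ this is $\|\theta-\xi\|^2$ up to an additive constant. The anchors $\xi_1,\dots,\xi_N$ are independent of one another and of the data. Unless stated otherwise they have law $\mathcal N(0,s^2I_k)$. The noiseless objective at width $N$ is
\begin{equation}\label{eq:J}
J(\bt,\nu)=\Risk(\bt,\nu)+\frac1{2\beta^2N}\sum_{i=1}^NU_{\xi_i}(\theta_i).
\end{equation}
An algorithm $\hat\bt$ is a measurable function of the data, the anchors and possibly further independent randomness. Its \emph{optimization error} is
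\[
\delta=\E\big[J(\hat\bt,\nu_n)-\min_\bt J(\bt,\nu_n)\big].
\]

\paragraph{Generalization error:} As in \cite{ACS}, the weak generalization error (WGE) and the $L_2$ generalization error (LGE) are
\[
\gen=\E\big[\Risk(\hat\bt,\nupop)-\Risk(\hat\bt,\nu_n)\big],\qquad
\gen_{L_2}=\E\big[|\Risk(\hat\bt,\nupop)-\Risk(\hat\bt,\nu_n)|^2\big].
\]
The expectations include the anchors. The definitions for algorithms that return a measure are the same.

\begin{assumption}[Loss]\label{ass:loss}
All admissible networks have outputs in $[-B,B]$. On this interval, each $\ell_o(\cdot,y)$ is convex, $\mathcal C^1$ and $L$-Lipschitz, with values in $[0,M]$.
\end{assumption}

\begin{assumption}[Curvature]\label{ass:curv}
There are $\mu\ge0$ and $\kappa\ge1$ such that $\mu\le\partial_{\hat y\hat y}\ell_o(\hat y,y)\le\kappa\mu$ for all $|\hat y|\le B$ and all $y$.
\end{assumption}

\begin{assumption}[Bounded weights]\label{ass:bdd}
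The set $\Theta$ is the closure of a nonempty open subset of the unit ball. For each $x$ there is a matrix $A_x$ with $\|A_x\|_F\le L_\phi$ such that $|\phi(\theta,x)-\phi(\theta',x)|\le\|A_x(\theta-\theta')\|$ on $\Theta$.
\end{assumption}

\begin{remark}[Examples]
Quadratic and linear losses satisfy Assumption~\ref{ass:curv} with $\kappa=1$. The logistic loss satisfies it with $\kappa=\cosh^2(B/2)$, and the logcosh loss satisfies it when the labels are bounded. For $\phi(\theta,x)=a\varphi(w\cdot x)$, with $\|x\|\le1$, $\varphi$ $1$-Lipschitz and $\varphi(0)=0$, we can take $A_x(a,w)=\sqrt2\,(a,w\cdot x)$. Thus $L_\phi=2$ in every dimension.
\end{remark}

\subsection{Related works}

\paragraph{Generalization of shallow networks:} Rademacher bounds in terms of weight norms or distance to initialization have rate $n^{-1/2}$ \cite{Bach,NLBLS}. Stability bounds for gradient descent \cite{RK,TT} use a scaling in which wide networks have an almost convex objective. In the mean-field scaling, the rate $1/n$ in \cite{ACS} comes from the entropy. Shang et al.\ \cite{SWLS} obtain near-parametric prediction rates at low temperature, for well-specified Gaussian index models. We assume no model for the data.

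\paragraph{Decay towards initialization:} This penalty is used in anchored ensembles \cite{PLB}, and was analyzed in the neural tangent kernel regime in \cite{HLY}. At infinite width it is a squared Wasserstein distance to the initial law, as is used in \cite{Recon} to study data reconstruction. The infinite-width case with $\sigma=0$ is therefore related to the quantitative stability of optimal transport maps \cite{DM,Mer}.

\paragraph{Random linear perturbations:} The idea that a random linear term stabilizes a minimizer comes from follow-the-perturbed-leader methods \cite{KV}, extended to nonconvex losses in \cite{AGH,SN}. The closest result to ours is the stability estimate of Suggala and Netrapalli \cite[proof of Theorem 1]{SN}. Applied to the $Nk$ parameters of \eqref{eq:J}, with bounded weights and exponentially distributed anchors, it gives a WGE of order $Nk^2\beta^2/(sn)$. This is vacuous for overparameterized networks. Corollary~\ref{cor:gauss} removes the factor $Nk^2$. We know of no earlier width-uniform, distribution-free $1/n$ bound for noiseless minimizers outside the nearly convex regime.

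Our proofs also use three established devices: exact identities for disorder-averaged thermal fluctuations \cite{SVBO}, duplicate variables \cite{Gin}, and symmetrization with an offset \cite{LRS}.

\section{Generalization errors at finite width}\label{sec:finite}

A minimizer of \eqref{eq:J} can jump when the data move slightly, so the training map has no functional derivative in general. We control instead the response of a neuron averaged over its anchor. The proofs for this section are in Appendix~\ref{app:finite}.

\subsection{The response of one neuron}

We allow neuron $i$ to have its own nonempty compact parameter set $\Theta_i$ and its own integrable anchor law. This generality is used in Section~\ref{sec:relu}.

\begin{definition}
Neuron $i$ has \emph{susceptibility at most $\chi_i$} if, for every probability measure $m$ on $\Theta_i$, every $t>0$ and every $x$,
\[
t\,\E\,\V_{m^{t\xi_i}}[\phi(\cdot,x)]\le\chi_i .
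\]
\end{definition}

The measure $m$ is arbitrary, so it can absorb the effect of the data and of all other neurons.

\begin{lemma}\label{lem:sum}
Let $m$ be supported in $\{\|\theta\|\le\rho\}$ and let $e$ be a unit vector. Suppose that, given the component of $\xi$ orthogonal to $e$, the variable $\ip e\xi$ has a density bounded by $p$. Then
\[
t\,\E\,\V_{m^{t\xi}}[\ip e\theta]\le2\rho p\qquad\text{for all }t>0.
\]
In particular, under Assumption~\ref{ass:bdd} a neuron with a Gaussian anchor has susceptibility at most $L_\phi^2/s$.
\end{lemma}

\subsection{WGE and LGE via susceptibility}

If the neurons jumped together, the response of the network would be $N$ times too large. The next lemma shows that the curvature of the loss rules this out, at every temperature.

\begin{lemma}\label{lem:var}
Suppose Assumptions~\ref{ass:loss} and~\ref{ass:curv} hold on $\prod_i\Theta_i$. Let $\nu$ have finite support, let $\tau>0$, and let $Q_i$ be probability measures on $\Theta_i$. Then $Q(\dd\bt)\propto e^{-\tau\Risk(\bt,\nu)}\prod_iQ_i(\dd\theta_i)$ satisfies
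\[
\int\V_Q[f_\bt(x)]\,\nu(\dd z)\le\frac\kappa{N^2}\sum_{i=1}^N\int\V_Q[\phi(\theta_i,x)]\,\nu(\dd z).
\]
\end{lemma}

This controls the variance only on average over the points that enter the risk, which does not directly give stability under resampling one point. We therefore compare training and test errors inside a doubled sample, where that average is exactly what is needed.

\begin{theorem}[WGE and LGE at every width]\label{thm:main}
Suppose Assumptions~\ref{ass:loss} and~\ref{ass:curv} hold on $\prod_i\Theta_i$, and that neuron $i$ has susceptibility at most $\chi_i$. Set
\[
\varepsilon=\frac{\kappa L^2\beta^2}{n}\cdot\frac1N\sum_{i=1}^N\chi_i .
\]
Every algorithm with values in $\prod_i\Theta_i$ and optimization error $\delta$ satisfies
\[
|\gen|\le8\varepsilon+4\sqrt{\varepsilon\delta}.
\]
If $\delta=0$, then also
\[
0\le\E\big[J(\hat\bt,\nupop)-\min_\bt J(\bt,\nupop)\big]\le\gen,\qquad
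\gen_{L_2}\le\frac{M^2}{2n}+32M\varepsilon .
\]
\end{theorem}

Combining this with Lemma~\ref{lem:sum} gives a bound free of both width and dimension.

\begin{corollary}\label{cor:gauss}
Under Assumptions~\ref{ass:loss}--\ref{ass:bdd} with $s>0$, Theorem~\ref{thm:main} holds with $\varepsilon=\kappa L^2L_\phi^2\beta^2/(sn)$. In particular, for all $N$, $k$ and $n$, every global minimizer of $J(\cdot,\nu_n)$ on $\Theta^N$ satisfies
\[
0\le\gen\le\frac{8\kappa L^2L_\phi^2\beta^2}{s\,n}.
\]
\end{corollary}

\begin{remark}
The rate $1/n$ persists for optimization errors $\delta=\mathcal O(1/n)$. On the unit ball, the anchors change the objective by at most $\beta^{-2}N^{-1}\sum_i\|\xi_i\|$, whose mean is at most $s\sqrt k/\beta^2$. They can therefore be an arbitrarily small perturbation of ordinary weight decay.
\end{remark}

\section{KL-regularized risk minimization at small noise}\label{sec:mf}

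We now return to \eqref{eq:source} and follow the error as the noise vanishes. Assumption~\ref{ass:curv} is not needed here. The proofs are in Appendix~\ref{app:mf}.

Let $\gamma^\sigma_\xi$ be the probability measure on $\Theta$ with density proportional to $e^{-U_\xi/\sigma^2}$. An infinitely wide network assigns a law $m_\xi$ to each anchor $\xi\sim\mathcal N(0,s^2I_k)$, and its parameter distribution is $\bar m=\E\,m_\xi$. We minimize
\begin{equation}\label{eq:V}
\mathcal V(m,\nu)=\Risk(\bar m,\nu)+\frac{\sigma^2}{2\beta^2}\,\E\,\KL(m_\xi\|\gamma_\xi^\sigma).
\end{equation}
For $\sigma=0$ the last term is replaced by $\frac1{2\beta^2}\E\int U_\xi\,\dd m_\xi$. For $s=0$ we recover \eqref{eq:source}.

\begin{lemma}\label{lem:exist}
Suppose Assumptions~\ref{ass:loss} and~\ref{ass:bdd} hold, $\nu$ is an empirical measure, and $\sigma^2+s>0$. Then $\mathcal V(\cdot,\nu)$ has a minimizer, which is unique up to null sets of anchors. If $s>0$, its parameter distribution converges weakly, as $\sigma\to0$, to the one for $\sigma=0$.
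\end{lemma}

\begin{theorem}[WGE and LGE of the anchored Gibbs measure]\label{thm:mf}
Under Assumptions~\ref{ass:loss} and~\ref{ass:bdd}, for all $\sigma,s\ge0$ not both zero, the minimizer of $\mathcal V(\cdot,\nu_n)$ satisfies
\[
|\gen|\le\varepsilon_\infty:=\frac{6L^2L_\phi^2\beta^2}{n(\sigma^2+s)},\qquad
\gen_{L_2}\le16\varepsilon_\infty^2+\frac{2M^2}{n}.
\]
\end{theorem}

The dependence of the WGE on all four parameters is optimal until the bound reaches $n^{-1/2}$.

\begin{theorem}[Worst-case WGE]\label{thm:sharp}
Let $\beta^2\ge2$ and $\sigma,s\ge0$. Let $\mathfrak G$ be the supremum of the WGE of minimizers of $\mathcal V(\cdot,\nu_n)$, over all problems satisfying Assumptions~\ref{ass:loss} and~\ref{ass:bdd} with $\phi(\theta,x)=(\theta\cdot x)_+$, $\|x\|\le1$, $U=\|\cdot\|^2$ and $L=1$. For a universal constant $c>0$,
\[
c\min\Big\{\frac1{\sqrt n},\frac{\beta^2}{n(\sigma^2+s)}\Big\}\le\mathfrak G\le6\min\Big\{\frac1{\sqrt n},\frac{\beta^2}{n(\sigma^2+s)}\Big\}.
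\]
One problem, with $k=1$ and a linear loss, gives the lower bound for all parameter values. When $\sigma=0$ it gives the same lower bound for minimizers of \eqref{eq:J} at every width $N$.
\end{theorem}

\begin{remark}
The last statement shows that Corollary~\ref{cor:gauss} is sharp at each width when $\beta^2/s\le\sqrt n$. In that example every neuron ends at $+1$ or $-1$, however small its anchor, and depends discontinuously on the data. The fast rate is thus not an effect of lazy training.
\end{remark}

\section{Application: One-hidden layer ReLU NN}\label{sec:relu}

We now remove the constraint on the weights. Let $\theta=(a,w)\in\R\times\R^q$, and let $\hat\bt$ be any measurable choice of global minimizer, over $\R^{(q+1)N}$, of
\begin{equation}\label{eq:relu}
\frac1n\sum_{j=1}^n\Big(\frac1N\sum_{i=1}^Na_i(w_i\cdot X_j)_+-Y_j\Big)^2+\frac1{2\beta^2N}\sum_{i=1}^N\|\theta_i-\xi_i\|^2 .
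\end{equation}
The penalty grows no faster than the neurons, a case excluded by the growth condition on $U$ in \cite{ACS}. Without anchors, a single neuron of size $\sqrt N$ can carry a fixed part of the output. Anchors prevent this, because a large neuron can lower the objective by sharing its weight with a neuron whose anchor points the same way. This observation reduces the problem to Theorem~\ref{thm:main}. The proofs are in Appendix~\ref{app:relu}.

\begin{theorem}[Decay towards initialization]\label{thm:relu}
Let $\beta,s>0$. There is a constant $C$, bounded by a universal polynomial in $q,\beta,s,1/s$, such that
\[
0\le\gen\le\frac Cn,\qquad\gen_{L_2}\le\frac Cn
\]
for all $n,N\ge1$ and every $\nupop$ supported on $\{\|x\|\le1,\ |y|\le1\}$.
\end{theorem}

The example behind Theorem~\ref{thm:sharp} has a linear loss. The next one shows that $s>0$ is needed for the quadratic loss as well. We have not optimized the exponent.

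\begin{proposition}[Decay towards the origin]\label{prop:fail}
Let $s=0$, $q=2$ and $\beta^2>\pi$. Let $X$ be uniform on the unit circle, and let $Y$ be independent of $X$ and uniform on $\{0,1\}$. Then $\gen\ge n^{-6/7}/10$ for all sufficiently large $n$ and all $N\ge n$.
\end{proposition}

\section{Conclusions and future works}

For one-hidden layer networks, the rate $1/n$ does not require noise during training. Randomness drawn once, at initialization, is enough when the penalty is centered on it. This holds at every width and far from the convex regime.

Our assumptions are stronger than those of \cite{ACS} in two respects. We use bounded data, where they use moment conditions, and Lipschitz activations, which excludes the Heaviside function. As in \cite{ACS}, the results concern minimizers, and we do not claim that gradient descent reaches a small optimization error. We leave open whether Assumption~\ref{ass:curv} can be weakened to convexity at finite width, and whether the constant in Theorem~\ref{thm:relu} must depend on the dimension.

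\appendix

\section{Proofs from Section~\ref{sec:finite}}\label{app:finite}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Let $g(\xi)=\int\ip e\theta\,m^{t\xi}(\dd\theta)$. Then $|g|\le\rho$ and $\partial_eg=t\,\V_{m^{t\xi}}[\ip e\theta]\ge0$. The integral of $\partial_eg$ along any line parallel to $e$ is therefore at most $2\rho$. Conditioning on the orthogonal component of $\xi$ gives $\E\,\partial_eg\le2\rho p$.

For a Gaussian anchor and $\rho=1$, we have $2\rho p=2/(s\sqrt{2\pi})\le1/s$ in every direction. Write a variance as half the mean squared difference of two independent copies. Assumption~\ref{ass:bdd} then gives, under any law on $\Theta$,
\begin{equation}\label{eq:rows}
\V[\phi(\cdot,x)]\le\sum_l\V[\ip{\alpha_l}\theta],
\end{equation}
where $\alpha_l$ are the rows of $A_x$. The second claim follows since $\sum_l\|\alpha_l\|^2\le L_\phi^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
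If $\mu=0$, the loss is affine and $Q$ is a product measure, so the claim is immediate. Suppose $\mu>0$. Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$, and let $\mathcal L(f)=\int\ell_o(f(x),y)\,\nu(\dd z)$. For two networks $\bt,\bt'$, put
\[
\bar f=\tfrac12(f_\bt+f_{\bt'}),\quad d=\tfrac12(f_\bt-f_{\bt'}),\quad v_i=\phi(\theta_i,\cdot)-\phi(\theta_i',\cdot),\quad \Sigma=\frac1{4N^2}\sum_i\|v_i\|_\nu^2 .
\]
Given $\eta\in\{\pm1\}^N$, exchange $\theta_i$ and $\theta_i'$ for each $i$ with $\eta_i=-1$. This map preserves $\bar f$, $\Sigma$ and the measure $P\otimes P$, where $P=\bigotimes_iQ_i$. It sends $d$ to $d_\eta=\frac1{2N}\sum_i\eta_iv_i$.

Define $\Psi(u)=\mathcal L(\bar f+u)+\mathcal L(\bar f-u)-2\mathcal L(\bar f)$. The functions $\bar f\pm d_\eta$ are outputs of admissible networks, so Assumption~\ref{ass:curv} gives
\[
\mu\|d_\eta\|_\nu^2\le\Psi(d_\eta)\le\kappa\mu\|d_\eta\|_\nu^2 .
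\]
For uniform $\eta$ we have $\E_\eta\|d_\eta\|_\nu^2=\Sigma$. A random variable has nonpositive covariance with any decreasing function of itself. Hence
\[
\E_\eta\big[(\Psi(d_\eta)-\kappa\mu\Sigma)e^{-\tau\Psi(d_\eta)}\big]\le\big(\E_\eta\Psi(d_\eta)-\kappa\mu\Sigma\big)\,\E_\eta e^{-\tau\Psi(d_\eta)}\le0 .
\]
Multiply by $e^{-2\tau\mathcal L(\bar f)}$ and integrate against $P\otimes P$. By invariance, every $\eta$ contributes the same integral. The density of $Q\otimes Q$ with respect to $P\otimes P$ is proportional to $e^{-2\tau\mathcal L(\bar f)-\tau\Psi(d)}$, so
\[
\mu\,\E_{Q\otimes Q}\|d\|_\nu^2\le\E_{Q\otimes Q}\Psi(d)\le\kappa\mu\,\E_{Q\otimes Q}\Sigma .
\]
After multiplication by $2/\mu$, the outer terms are the two sides of the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All maxima and minima are over $\prod_i\Theta_i$.

\emph{Step 1: a doubled sample.} Draw $2n$ independent points $Z_{j,\pm}$ from $\nupop$, with empirical measure $\bar\nu$, and independent uniform signs $\zeta_j$. Train on the points $Z_{j,-\zeta_j}$, and use the others as a test sample. Set
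\[
X_\zeta(\bt)=\frac1{2n}\sum_{j=1}^n\zeta_j\big(\ell(\bt,Z_{j,+})-\ell(\bt,Z_{j,-})\big),\qquad
F(t)=\E\max_\bt\big[tX_\zeta(\bt)-J(\bt,\bar\nu)\big].
\]
The training risk is $\Risk(\cdot,\bar\nu)-X_\zeta$ and the test risk is $\Risk(\cdot,\bar\nu)+X_\zeta$. Consequently
\[
\gen=2\,\E X_\zeta(\hat\bt),\qquad \E\big[X_\zeta(\hat\bt)-J(\hat\bt,\bar\nu)\big]=F(1)-\delta .
\]
Jensen's inequality in $\zeta$ gives $F(1)\ge F(0)$. Evaluating the function in $F(t)$ at $\hat\bt$, we obtain
\begin{equation}\label{eq:sym}
(t-1)\,\frac{\gen}2\le F(t)-F(0)+\delta\qquad\text{for all }t\in\R .
\end{equation}

\emph{Step 2: Gaussian comparison.} Condition on the $2n$ points and the anchors. Let $g_1,\dots,g_n$ be independent standard Gaussians. Writing $g_j=\zeta_j|g_j|$ and applying Jensen's inequality shows that replacing $X_\zeta$ by $\sqrt{\pi/2}\,X_g$ can only increase $F(t)$. The Lipschitz property gives
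\[
\E_g\big(X_g(\bt)-X_g(\bt')\big)^2\le\frac{2L^2}{4n^2}\sum_{j,\pm}\big(f_\bt-f_{\bt'}\big)^2(X_{j,\pm})=\frac{L^2}n\|f_\bt-f_{\bt'}\|_{\bar\nu}^2 .
\]
The Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT} states that, of two bounded Gaussian processes with the same mean function, one with larger mean squared increments has the larger expected supremum. Let $W$ be a standard Gaussian vector in the finite-dimensional space $L^2(\bar\nu)$. Then
\begin{equation}\label{eq:SF}
F(t)\le G\Big(\frac{\pi L^2t^2}{2n}\Big),\qquad G(v):=\E\max_\bt\big[\sqrt v\,\ip W{f_\bt}_{\bar\nu}-J(\bt,\bar\nu)\big],
\end{equation}
and $G(0)=F(0)$.

\emph{Step 3: the growth of $G$.} Fix probability measures $P_i$ with support $\Theta_i$, and let
\[
G_\tau(v)=\frac1\tau\,\E\log\int\exp\Big(\tau\big[\sqrt v\,\ip W{f_\bt}_{\bar\nu}-J(\bt,\bar\nu)\big]\Big)\prod_iP_i(\dd\theta_i).
\]
By continuity in $\bt$ and dominated convergence, $G_\tau(v)\to G(v)$ as $\tau\to\infty$. Let $Q$ be the random probability measure obtained by normalizing the integrand. Gaussian integration by parts in $W$ gives, for $v>0$,
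\[
G_\tau'(v)=\frac\tau2\,\E\int\V_Q[f_\bt(x)]\,\bar\nu(\dd z).
\]
Both the term in $W$ and the penalty are sums over neurons, so Lemma~\ref{lem:var} applies to $Q$.

Up to normalization, $\xi_i$ enters $Q$ only through the factor $e^{u\ip{\xi_i}{\theta_i}}$, where $u=\tau/(\beta^2N)$. The law of $\theta_i$ under $Q$ is therefore $m^{u\xi_i}$, where $m$ depends only on $W$, $\bar\nu$ and the other anchors. Conditioning on these and using the definition of susceptibility,
\[
G_\tau'(v)\le\frac\tau2\cdot\frac\kappa{N^2}\sum_i\frac{\beta^2N}\tau\chi_i=\frac{\kappa\beta^2}{2N}\sum_i\chi_i .
\]
This bound does not involve $\tau$. Integrate in $v$, let $\tau\to\infty$, and use \eqref{eq:SF} to obtain
\[
F(t)-F(0)\le\tfrac\pi4t^2\varepsilon\le t^2\varepsilon .
\]

\emph{Step 4: the WGE.} With $t=1+h$, inequality \eqref{eq:sym} becomes $h(\gen/2-2\varepsilon)\le h^2\varepsilon+\varepsilon+\delta$ for all real $h$. Thus $|\gen/2-2\varepsilon|\le2\sqrt{\varepsilon(\varepsilon+\delta)}$, which gives $|\gen|\le8\varepsilon+4\sqrt{\varepsilon\delta}$.

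\emph{Step 5: exact minimizers.} Suppose $\delta=0$. Let $\bt^*$ be a measurable minimizer of $J(\cdot,\nupop)$, depending only on the anchors. The variable $A=\Risk(\bt^*,\nupop)-\Risk(\bt^*,\nu_n)$ has mean zero and $\E A^2\le M^2/(4n)$. The generalization error of $\hat\bt$ equals $A+D$, where
\[
D=\big[J(\hat\bt,\nupop)-J(\bt^*,\nupop)\big]+\big[J(\bt^*,\nu_n)-J(\hat\bt,\nu_n)\big].
\]
Both brackets are nonnegative and $\E D=\gen$, which bounds the expectation of the first bracket. Since $0\le D\le2M$,
\[
\gen_{L_2}\le2\,\E A^2+2\,\E D^2\le\frac{M^2}{2n}+4M\gen.\qedhere
\]
\end{proof}

\section{Proofs from Section~\ref{sec:mf}}\label{app:mf}

Throughout this appendix, $\lambda=\sigma^2/(2\beta^2)$.

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Let $\nu=\frac1n\sum_j\delta_{(x_j,y_j)}$, and first suppose $\sigma>0$. For $u\in[-B,B]^n$, define
\[
g_u(\theta)=\frac1n\sum_j\partial_{\hat y}\ell_o(u_j,y_j)\,\phi(\theta,x_j),\qquad m_\xi\propto e^{-g_u/\lambda}\gamma_\xi^\sigma .
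\]
The map $u\mapsto(f_{\bar m}(x_j))_j$ sends the cube continuously into itself, so it has a fixed point by Brouwer's theorem. At a fixed point, convexity of the loss gives, for any other family $m'$,
\begin{equation}\label{eq:conv}
\Risk(\bar m',\nu)\ge\Risk(\bar m,\nu)+\int g_u\,\dd(\bar m'-\bar m).
\end{equation}
Adding the entropy terms and using the form of $m_\xi$, we get
\begin{equation}\label{eq:growth}
\mathcal V(m',\nu)-\mathcal V(m,\nu)\ge\lambda\,\E\,\KL(m_\xi'\|m_\xi).
\end{equation}
This proves existence and uniqueness.

Now let $s>0$. From any sequence $\sigma\to0$, extract a subsequence along which the fixed points converge to some $u$. The corresponding functions converge uniformly to $g_u$. Put $\psi_\xi=g_u+U_\xi/(2\beta^2)$. The function $\xi\mapsto\min_\Theta\psi_\xi$ is concave, and each minimizer $\theta$ gives a supergradient $-\theta/\beta^2$. Hence the minimizer $T(\xi)$ is unique for almost every $\xi$.

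For these $\xi$, Laplace's method gives $m_\xi\to\delta_{T(\xi)}$ weakly. It follows that $u_j=\E\,\phi(T(\xi),x_j)$, so \eqref{eq:conv} holds for the limit. At $\sigma=0$ this yields
\[
\mathcal V(m',\nu)-\mathcal V(\delta_T,\nu)\ge\E\int\big(\psi_\xi-\min\psi_\xi\big)\,\dd m_\xi' .
\]
Thus $\delta_T$ is the unique minimizer. In particular, the limit does not depend on the subsequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mf}]
Suppose $\sigma>0$. Take two samples that differ in one point. Let $m,m'$ be their minimizers, $g,g'$ the functions $g_u$ at the fixed points, and $f,f'$ the outputs. Set $H=\E[\KL(m_\xi'\|m_\xi)+\KL(m_\xi\|m_\xi')]$. Adding \eqref{eq:growth} for the two samples gives
\begin{equation}\label{eq:H}
\lambda H\le\frac{2L}n\|f-f'\|_\infty .
\end{equation}
Let $h=(g-g')/\lambda$, and interpolate by $m_{\xi,r}\propto e^{rh}m_\xi$ for $r\in[0,1]$. Then
\[
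H=\E\int h\,\dd(m_\xi'-m_\xi)=\int_0^1\E\,\V_{m_{\xi,r}}[h]\,\dd r,\qquad
f'(x)-f(x)=\int_0^1\E\,\mathrm{Cov}_{m_{\xi,r}}[\phi(\cdot,x),h]\,\dd r .
\]
For fixed $r$, the measure $m_{\xi,r}$ is the tilt by $2\xi/\sigma^2$ of a measure that does not depend on $\xi$. By \eqref{eq:rows} and Lemma~\ref{lem:sum},
\[
\E\,\V_{m_{\xi,r}}[\phi(\cdot,x)]\le L_\phi^2\min\{1,\sigma^2/(2s)\}.
\]
The Cauchy--Schwarz inequality bounds $\|f-f'\|_\infty^2$ by $H$ times this quantity. With \eqref{eq:H},
\[
L\|f-f'\|_\infty\le\frac{4L^2L_\phi^2\beta^2}{n\max\{\sigma^2,2s\}}\le\varepsilon_\infty .
\]
By Lemma~\ref{lem:exist}, this extends to $\sigma=0$ when $s>0$.

Replacing one training point therefore changes the loss at any test point by at most $\varepsilon_\infty$. For an algorithm with this property and losses in $[0,M]$, one has $|\gen|\le\varepsilon_\infty$ by \cite[Lemma 7]{BE}, and $\gen_{L_2}\le16\varepsilon_\infty^2+2M^2/n$ by \cite[Theorem 1.2]{FV}.
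\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Here $L_\phi=1$, so one upper bound is Theorem~\ref{thm:mf}. The functions $x\mapsto\theta\cdot x$ have Rademacher complexity at most $n^{-1/2}$. Composing with the ReLU, taking mixtures and composing with the loss do not increase it. Symmetrization then gives $\gen\le2/\sqrt n$.

For the lower bound, take $\Theta=[-1,1]$, $\ell_o(\hat y,y)=1-\hat y$, and $X$ uniform on $\{\pm1\}$. Let $\bar X$ be the sample mean. Since $\frac1n\sum_j(\theta X_j)_+=\frac12(|\theta|+\bar X\theta)$, the generalization error is $\frac12\bar X\int\theta\,\dd\bar m$. For $\sigma>0$,
\[
m_\xi(\dd\theta)\propto\exp\big((\beta^2|\theta|-\theta^2+u\theta)/\sigma^2\big)\,\dd\theta,\qquad u=\beta^2\bar X+2\xi .
\]
Let $b(u)$ be the mean of this measure, an odd function of $u$. Because $\beta^2\ge2$, the density of $|\theta|$ is nondecreasing on $[0,1]$, so $|\theta|\ge\frac12$ with probability at least $\frac12$. For $u\ge0$ it follows that
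\[
b(u)=\int|\theta|\tanh(u|\theta|/\sigma^2)\,\dd m_\xi\ge\tfrac14\tanh\big(u/(2\sigma^2)\big)=\tfrac14\,\E\,\mathrm{sign}(u+\sigma^2\Lambda),
\]
where $\Lambda$ is an independent standard logistic variable. For $\sigma=0$ and $u\neq0$, the neuron sits at $b(u)=\mathrm{sign}(u)$, and the inequality between the outer terms still holds. The same is true for \eqref{eq:J} at each finite width, because the objective is a sum over neurons.

Let $h>0$. The law of $h+2\xi$ gives any subset of $(0,\infty)$ at least as much mass as its reflection. By oddness,
\[
\E\,b(h+2\xi)\ge\tfrac14\,\PP\big(|2\xi+\sigma^2\Lambda|\le h\big)\ge\tfrac18\min\Big\{1,\frac h{4(\sigma^2+s)}\Big\}.
\]
For the last step, note that $2\xi+\sigma^2\Lambda$ is symmetric and log-concave, so the probability is concave in $h$. Its absolute mean is at most $2(\sigma^2+s)$, so the probability is at least $\frac12$ at $h=4(\sigma^2+s)$. Therefore
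\[
\gen\ge\frac1{16}\,\E\Big[|\bar X|\min\Big\{1,\frac{\beta^2|\bar X|}{4(\sigma^2+s)}\Big\}\Big].
\]
The Paley--Zygmund inequality gives $\PP(|\bar X|\ge1/(2\sqrt n))\ge3/16$, which completes the proof.
\end{proof}

\section{Proofs from Section~\ref{sec:relu}}\label{app:relu}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Let $k=q+1$. Up to a constant, \eqref{eq:relu} is $J(\cdot,\nu_n)$ with $U=\|\cdot\|^2$. It is continuous and coercive, so minimizers exist. The function $\phi(\cdot,x)$ is positively $2$-homogeneous, is bounded in absolute value by $\|\theta\|^2/2$, and is $\rho$-Lipschitz on the ball of radius $\rho$.

\emph{Step 1: conditioning on rounded anchors.} Partition $\R^k$ into a grid of cubes of side $s/(4\sqrt k)$, each of diameter $s/4$. Let $C_i$ be the cube containing $\xi_i$, and let $\mathcal G$ be the $\sigma$-algebra generated by $C_1,\dots,C_N$. Define the $\mathcal G$-measurable quantities
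\[
b_i=s+\sup_{\zeta\in C_i}\|\zeta\|\le\|\xi_i\|+\tfrac54s,\qquad S^2=\frac1N\sum_ib_i^2,\qquad\Gamma=2S+2\beta .
\]
A probability density $p$ on an interval of length $l$ is at most $1/l+\int|p'|\le1/l+\sup|(\log p)'|$. Hence, given $\mathcal G$, all anchor coordinates are independent, and those of $\xi_i$ have densities bounded by
\[
p_i=4\sqrt k/s+b_i/s^2 .
\]

For a unit vector $u$, let $I_u=\{i:\ip\zeta u\ge s/2\text{ for all }\zeta\in C_i\}$, and define
\[
\mathcal E=\{|I_u|\ge1+N/20\text{ for every unit }u\}\in\mathcal G .
\]
The set $I_u$ contains every $i$ with $\ip{\xi_i}u\ge s$, an event of probability greater than $0.15$. By the Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL}, the empirical frequency of some half-space differs from its probability by more than $\alpha$ with probability at most $8(N+1)^{k+1}e^{-N\alpha^2/32}$. Taking $\alpha=1/20$ gives
\[
\PP(\mathcal E^c)\le8(N+1)^{k+1}e^{-N/12800}
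\]
for $N\ge20$, and the bound is trivial for smaller $N$. Treating separately $N$ below and above a large multiple of $k^2$, we find, for every integer $d\ge1$,
\begin{equation}\label{eq:bad}
\sup_NN^d\,\PP(\mathcal E^c)\le C_d\,k^{2d}.
\end{equation}

\emph{Step 2: no neuron is large.} Let $\bt$ minimize $J(\cdot,\nu)$, for any $\nu$ supported on $\{\|x\|\le1,|y|\le1\}$. We have $J(\bt,\nu)\le J(0,\nu)\le1$. With $\omega^2=\frac1N\sum_i\|\theta_i\|^2$, this gives $\omega^2-2S\omega\le2\beta^2$, and so $\omega\le\Gamma$.

Suppose $\mathcal E$ holds. Fix $j$, write $\theta_j=ru$ with $r\ge0$ and $\|u\|=1$, and take $i\in I_u\setminus\{j\}$. With $t=s/(4b_j)\le\frac14$, make the replacement
\[
(\theta_i,\theta_j)\longmapsto\big(t\,ru,\ \sqrt{1-t^2}\,ru\big).
\]
By homogeneity, the two new neurons together compute $\phi(\theta_j,\cdot)$. The output changes only by the removal of $\phi(\theta_i,\cdot)/N$. The old and new outputs are bounded by $\Gamma^2/2$, so the risk increases by at most $(2+\Gamma^2)\|\theta_i\|^2/(2N)$. The sum of the potentials changes by
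\begin{align*}
&2\ip{\xi_i}{\theta_i}-\|\theta_i\|^2-2rt\ip{\xi_i}u+2r\big(1-\sqrt{1-t^2}\big)\ip{\xi_j}u\\
&\qquad\le b_i^2-rts+2rt^2b_j=b_i^2-\frac{rs^2}{8b_j}.
\end{align*}
Minimality of $\bt$ therefore implies
\[
\frac{rs^2}{8b_j}\le\beta^2(2+\Gamma^2)\|\theta_i\|^2+b_i^2 .
\]
Average this over the at least $N/20$ admissible indices $i$. On $\mathcal E^c$, use instead $\|\theta_j\|\le\sqrt N\,\Gamma$ and $b_j\ge s$. In both cases,
\[
\|\theta_j\|\le\rho_j:=Kb_j,\qquad
K=\begin{cases}160s^{-2}\big(\beta^2(2+\Gamma^2)\Gamma^2+S^2\big)&\text{on }\mathcal E,\\ \sqrt N\,\Gamma/s&\text{on }\mathcal E^c.\end{cases}
\]
The radii $\rho_j$ are $\mathcal G$-measurable and do not depend on the data.

Jensen's inequality gives $\E S^{2d}\le\E b_1^{2d}$. Moreover,
\[
\E[K^d\mathbf 1_{\mathcal E^c}]\le s^{-d}\big(\E\Gamma^{2d}\big)^{1/2}\big(N^d\,\PP(\mathcal E^c)\big)^{1/2}.
\]
By \eqref{eq:bad}, each fixed moment of $b_i$, $S$ and $K$ is bounded by a polynomial in $k,\beta,s,1/s$, uniformly in $N$.

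\emph{Step 3: applying Theorem~\ref{thm:main}.} Work conditionally on $\mathcal G$, and let $\Theta_i$ be the closed ball of radius $\rho_i$. By Step 2, $\hat\bt$ is an exact minimizer over $\prod_i\Theta_i$. On this set, Assumptions~\ref{ass:loss} and~\ref{ass:curv} hold with
\[
B=K^2S^2/2,\qquad L=2(B+1),\qquad M=(B+1)^2,\qquad\kappa=1 .
\]
Under any law on $\Theta_i$, the variance of $\phi(\cdot,x)$ is at most $\rho_i^2$ times the sum of the variances of the coordinates. Lemma~\ref{lem:sum}, applied in the coordinate directions, shows that neuron $i$ has susceptibility at most $\chi_i=2k\rho_i^3p_i$. Apply Theorem~\ref{thm:main}, average over $\mathcal G$, and use the exchangeability of the anchors:
\[
0\le\gen\le\frac{8\beta^2}n\,\E[L^2\chi_1],\qquad
\gen_{L_2}\le\frac1n\,\E\big[M^2/2+32\beta^2ML^2\chi_1\big].
\]
H\"older's inequality and the moment bounds of Step 2 complete the proof.
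\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Write $\mathcal V(m,\nu)=\Risk(m,\nu)+\frac1{2\beta^2}\int\|\theta\|^2\dd m$, which equals $J$ on empirical measures of neurons. Since $\E(w\cdot X)_+=\|w\|/\pi$, the mean output $\bar f=\E f_m(X)$ is at most $\frac1{2\pi}\int\|\theta\|^2\dd m$. Thus
\[
\mathcal V(m,\nupop)\ge\tfrac14+\big(\bar f-\tfrac12\big)^2+\pi\bar f/\beta^2 .
\]
The right side is smallest at $\bar f=b:=\frac12-\frac\pi{2\beta^2}>0$. Its minimum is attained by the law $m_0$ of $\sqrt{\pi b}\,(1,\omega)$, with $\omega$ uniform on the circle, for which $f_{m_0}\equiv b$. Hence
\begin{equation}\label{eq:gain}
\gen=\E\big[J(\hat\bt,\nupop)-J(\hat\bt,\nu_n)\big]\ge\E\big[\mathcal V(m_0,\nu_n)-\min_\bt J(\bt,\nu_n)\big].
\end{equation}

We perturb the law of $\omega$, which leaves the penalty unchanged. Let $D=\lfloor n^{1/7}\rfloor$ and $e_l(x)=\sqrt2\cos(2l\arg x)$ for $1\le l\le D$. These functions are centered and orthonormal, and direct integration gives
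\[
\E_\omega\big[(\omega\cdot x)_+e_l(\omega)\big]=\frac{(-1)^{l+1}}{\pi(4l^2-1)}\,e_l(x).
\]
Set
\[
c_l=\frac1n\sum_j(2Y_j-1)e_l(X_j),\qquad v=\sum_lc_le_l,\qquad h=\frac1{4b}\sum_l(-1)^{l+1}(4l^2-1)c_le_l .
\]
We have $\|h\|_\infty\le\sqrt2\,D^3b^{-1}\max_l|c_l|$. By Hoeffding's inequality, the event $\mathcal A=\{\|h\|_\infty\le1\}$ fails with probability at most $2D\exp(-b^2n^{1/7}/8)$.

On $\mathcal A$, give $\omega$ the density $1+h$. The output becomes $b+v/4$, and the empirical risk decreases by
\[
\Delta=\frac1n\sum_j\Big[\tfrac12(Y_j-b)v(X_j)-\tfrac1{16}v(X_j)^2\Big].
\]
This formula defines $\Delta$ for every sample, and $|\Delta|\le2D^2$. The signs $2Y_j-1$ are independent and uniform given the inputs. For $n\ge4D$ this gives
\[
\E\big[(Y_1-b)v(X_1)\big]=\frac D{2n},\qquad\E\,v(X_1)^2\le\frac{4D^2+(n-1)D}{n^2}\le\frac{2D}n,
\]
so $\E\Delta\ge D/(8n)$.

On $\mathcal A^c$, keep $m_0$. In either case, drawing $N$ neurons independently from the chosen measure raises the expected objective by at most $(\pi b)^2/N\le3/n$. By \eqref{eq:gain},
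\[
\gen\ge\frac D{8n}-2D^2\,\PP(\mathcal A^c)-\frac3n\ge\frac{n^{-6/7}}{10}
\]
for all sufficiently large $n$.
\end{proof}

\end{document}
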